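# Cut and Continue: A Short Proof of the Earliest Disagreement Identity for Interventions on When and What to Do

Claude

*Autonomous unpublished manuscript*

## Abstract

Evaluating a treatment policy from irregularly timed records requires accounting for when treatments are given. Earliest Disagreement Q-Evaluation (EDQ), due to Wald et al. (2025), follows a record until the observed and target policies first differ, and bootstraps from there. Their main theorem says that the true value function satisfies this recursion. We give a short proof of that theorem. A record that is cut at the earliest disagreement and then continued under the target policy has exactly the target distribution. Checking this takes one likelihood calculation, with no induction, passage to the limit, or martingale theory. The proof covers arbitrary marks and any integrable outcome.

## 1 Introduction

In medicine and other sequential decision problems, the timing of an action can matter as much as the choice of action. Off-policy evaluation asks what would happen under a new rule for both, given records collected under an old one.

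Wald et al. [10] model this problem with marked point processes and solve it with EDQ. Starting at time $t$ in a record, EDQ samples treatments from the target policy alongside the recorded ones. It stops at the first treatment of either kind, and regresses the value at time $t$ on the value at the stopping point. Their Theorem 1 shows that the true values satisfy the resulting equation.

*The difficulty is that the stopping time depends on both policies.* The proof in [10] handles it one event at a time. It derives a four-term identity for the next event, extends it to $d$ events by induction, and lets $d\to\infty$. This takes several pages and is written for unmarked processes.

In this work, we treat the whole trajectory at once. This gives the following:

- We show that cutting at the earliest disagreement and continuing under the target policy produces an exact sample of the target process (Lemma 1). The proof uses the point process likelihood, Tonelli's theorem and the fundamental theorem of calculus.
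- We obtain the theorem of [10], marks included, by taking the mean of the outcome (Theorem 1).
- We obtain its discrete-time version by replacing one integral with a telescoping sum.

We describe the setting, state the theorem and discuss earlier work. Appendix A contains the complete proofs.

## 2 Decision Point Processes and Their Likelihoods

**Marked point processes.** An event is a pair $(u,e)$ consisting of a time $u\in[0,T]$ and a mark $e\in\mathcal X\sqcup\mathbb R\sqcup\mathcal A$. The three parts of the mark space hold observations, rewards and treatments, called types $x$, $y$ and $a$. A trajectory $\mathcal H$ is a finite set of events with distinct times. We write $\mathcal H_{(r,s]}$ for its events in $(r,s]$ and $\mathcal H_s$ for its history up to and including time $s$. A history records its end time $s$ as well as its events.

We combine the intensities and mark distributions into one kernel $\lambda(u,\mathrm de\mid\mathcal H)$, with total mass $\lambda_\bullet(u\mid\mathcal H)$. It depends only on the events of $\mathcal H$ strictly before $u$, and it has the usual meaning [1, Section II.7; 3, Sections 7.2–7.3]. Given $\mathcal H_r$, the probability of no event in $(r,u]$ is $\exp\{-\int_r^u\lambda_\bullet(v\mid\mathcal H_r)\,\mathrm dv\}$. The law of the next event is this factor times $\lambda(u,\mathrm de\mid\mathcal H_r)\,\mathrm du$.

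Multiplying over successive events gives the likelihood of the events in $(r,s]$, given $\mathcal H_r$:

$$
L_{r,s}(\mathrm d\mathcal H)=\exp\Big\{-\int_r^s\lambda_\bullet(u\mid\mathcal H)\,\mathrm du\Big\}\prod_{(u,e)\in\mathcal H_{(r,s]}}\lambda(u,\mathrm de\mid\mathcal H)\,\mathrm du. \tag{1}
$$

The same product applies whether sampling ends at a fixed time $s$ or at an event whose time is $s$. Since the exponents add and the products concatenate,

$$
L_{t,s}(\mathrm d\mathcal H)\,L_{s,T}(\mathrm d\mathcal H)=L_{t,T}(\mathrm d\mathcal H),\qquad t\le s\le T. \tag{2}
$$

### 2.1 Problem Definition

**Definition 1** (following [10]). A *policy* consists of an intensity and a mark distribution for treatments. The observed process $P_{\rm obs}$ has policy $(\lambda^a_{\rm obs},\pi_{\rm obs})$. The target process $P$ has policy $(\lambda^a,\pi)$. The two processes share their intensities and mark distributions for types $x$ and $y$.

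The symbols $\lambda$ and $L$ always refer to $P$. As in Theorem 1 of [10], intensities are taken with respect to the observed history. Under each process, almost surely, there are finitely many events and that process's intensities are integrable on $[0,T]$.

**Off-policy evaluation.** The outcome $Y$ is any $P$-integrable function of the trajectory, such as the sum of rewards used in [10]. The value of a history is the mean outcome when $P$ is run forward from it:

$$
\mathbb E_P[Y\mid\mathcal H_s]=\int Y(\mathcal H)\,L_{s,T}(\mathrm d\mathcal H). \tag{3}
$$

This fixes the version of the conditional expectation, including at histories that end with an event.

### 2.2 Overlap and Admissible Histories

**Assumption 1** (overlap; Assumption 2 of [10]). $P\ll P_{\rm obs}$.

Overlap enters only through one consequence. The bound $\int_0^T\lambda^a_{\rm obs}(u\mid\mathcal H)\,\mathrm du<\infty$ holds $P_{\rm obs}$-almost surely, and so it holds $P$-almost surely.

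Call $\mathcal H_t$ *admissible* if, under $P(\cdot\mid\mathcal H_t)$, the outcome is integrable and both the number of events and $\int_t^T\lambda^a_{\rm obs}(u\mid\mathcal H)\,\mathrm du$ are almost surely finite. Under Assumption 1 these properties hold for $P$ itself, so $P$-almost every $\mathcal H_t$ is admissible. The term only names the histories at which the standing assumptions survive conditioning, and adds no hypothesis.

## 3 Off-Policy Evaluation by Cutting and Continuing

**A process with treatments only.** Suppose the target policy treats at a constant rate $\alpha$ and the observed policy at a constant rate $\beta$. Run both from time $0$ until one of them treats. Keep that treatment only if it came from the target policy, and then continue with the target policy alone.

The result contains no treatment in two cases. Either neither policy ever treats, or the observed policy treats first at some time $s$ and the continuation is empty. The total probability is

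$$
e^{-(\alpha+\beta)T}+\int_0^T\beta e^{-(\alpha+\beta)s}\,e^{-\alpha(T-s)}\,\mathrm ds
=e^{-\alpha T}\Big(e^{-\beta T}+\int_0^T\beta e^{-\beta s}\,\mathrm ds\Big)=e^{-\alpha T}.
$$

The target probability factors out, and the terms that involve the observed policy sum to one. The general proof is the same calculation with $L_{t,T}$ in place of $e^{-\alpha T}$.

### 3.1 The Earliest Disagreement Identity

**Definition 2** (Definition 4 of [10]). The *augmented process* $\widetilde P$ has events of types $x$, $y$, $a_{\rm obs}$ and $a$. The first three evolve as under $P_{\rm obs}$, with $a_{\rm obs}$ as the treatment, and ignore the fourth. Events of type $a$ follow $(\lambda^a,\pi)$, evaluated on the history of the first three. In $\widetilde P(\cdot\mid\mathcal H_t)$, the treatments already in $\mathcal H_t$ count as observed treatments.

For $\widetilde{\mathcal H}\sim\widetilde P(\cdot\mid\mathcal H_t)$, the *earliest disagreement time* $\tau=t+\delta_{\widetilde{\mathcal H}}(t)$ is the time of the first event of type $a$ or $a_{\rm obs}$ after $t$, or $T$ if there is none. The superscript $\setminus a_{\rm obs}$ denotes deletion of the events of type $a_{\rm obs}$.

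**Theorem 1** (Wald et al. [10]). *Let $t\in[0,T)$. For every admissible $\mathcal H_t$, and hence for $P$-almost every $\mathcal H_t$ under Assumption 1,*

$$
\mathbb E_P[Y\mid\mathcal H_t]
=\mathbb E_{\widetilde{\mathcal H}\sim\widetilde P(\cdot\mid\mathcal H_t)}\Big[\mathbb E_P\Big[Y\;\Big|\;\mathcal H_\tau=\mathcal H_t\cup\widetilde{\mathcal H}^{\setminus a_{\rm obs}}_{(t,\tau]}\Big]\Big]. \tag{4}
$$

**Takeaways from the proof.** The right side of (4) is the mean outcome of a two-stage experiment. First run $\widetilde P$ until $\tau$ and delete the observed treatment, if there is one. Then run $P$ until $T$.

The likelihood of the resulting trajectory is its $P$-likelihood times a weight for the position of the cut. For each trajectory these weights sum to one, as in the example. The observed policy therefore affects where the cut falls, but not which trajectory is produced. All observations and rewards before the cut stay inside the common $P$-likelihood, which is why no induction over them is needed.

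## 4 Related Work

We first credit ideas from neighboring problems, and then compare proofs of Theorem 1.

**Censored data.** In our argument the observed treatment acts as a censoring time for the target process. The principle that completing a censored observation from its conditional law recovers the original distribution is classical. It underlies Efron's self-consistency [4] and, for means, the imputation of Buckley and James [2]. Lemma 1 establishes an instance of this principle for the augmented process.

**Reinforcement learning techniques.** Cutting a multi-step backup when the recorded action departs from the target policy goes back to Watkins [11]. Precup et al. [8] and Munos et al. [7] develop weighted backups for stochastic policies. Han et al. [5] truncate discrete-time backups at the first meeting of two coupled trajectories, and obtain their fixed point from a martingale property.

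**Causal inference with point processes.** Ryalen et al. [9] use the first deviation from a deterministic treatment regime to derive identification formulas by martingale methods. Wald et al. [12] evaluate interventions on timing with a generative model of competing events. Our continuation under $P$ is only a device in the proof, so EDQ still needs no such model.

### 4.1 Approaches to Proving the Identity

**The original proof.** The closest work is Appendix B of [10], which contains the only earlier proof of Theorem 1 that we know. We start from the same next-event law. Our calculus identity and exchange of integrals also have counterparts in their Lemma 1, where they are applied within one gap between events to cancel a remainder. The new step is to complete the trajectory first and compare laws. The calculus identity then finishes the whole proof in one application.

| Ingredient | Proof in [10] | This proof |
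|---|---|---|
| Object compared | Conditional expectations | Trajectory likelihoods |
| Four-term identity for the next event | Their Lemma 1 | Not needed |
| Induction over events | Their Lemma 2 | Not needed |
| Limit in the number of events | Needed | Not needed |
| Marks | Left as an extension | Included |

**Optional stopping.** Another natural approach is to add to $P$ a passive component with intensity $\lambda^a_{\rm obs}$ and use martingale theory. One must then show that this process agrees in law with $\widetilde P$ up to $\tau$, by comparing likelihoods or by the uniqueness theory of Jacod [6]. One must also check that the value remains a martingale in the larger filtration, and justify optional stopping for the version (3). In our proof the likelihood comparison alone gives the result.

## 5 Limitations and Future Work

We have shown that the identity behind EDQ follows from an equality of trajectory laws. The causal interpretation of $P$ requires the separate ignorability conditions of [10], which we do not revisit. We also do not study convergence of the fitted algorithm. Like the original theorem and its discrete version, our results concern processes with intensities and processes in discrete time. Processes that mix scheduled and randomly timed events would need a rule for ties, and are a natural next case.

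## A Proofs

### A.1 Notation and Definitions

Fix an admissible $\mathcal H_t$.

- The *cut history* is $\mathcal H'_\tau=\mathcal H_t\cup\widetilde{\mathcal H}^{\setminus a_{\rm obs}}_{(t,\tau]}$, where $\widetilde{\mathcal H}\sim\widetilde P(\cdot\mid\mathcal H_t)$.
- The *continued trajectory* $\mathcal G$ is obtained by drawing $\mathcal H'_\tau$ and then running $P$ from it on $(\tau,T]$.
- For a trajectory $\mathcal H$ extending $\mathcal H_t$, let $\sigma$ be the time of its first treatment after $t$, or $T$ if there is none. Along $\mathcal H$, put

$$
\rho(s)=\lambda^a_{\rm obs}(s\mid\mathcal H),\qquad w(s)=\exp\Big\{-\int_t^s\rho(u)\,\mathrm du\Big\}.
$$

### A.2 Proof of Formal Results

**Lemma 1.** *The continued trajectory $\mathcal G$ has law $P(\cdot\mid\mathcal H_t)$.*

*Proof.* We compute the likelihood that $\mathcal G=\mathcal H$ with the cut at $\tau$. No treatment of either kind occurs in $(t,\tau)$, so on $(t,\tau]$ every intensity of $\widetilde P$ is evaluated on the past of $\mathcal H$. On that interval, types $x,y,a$ therefore have the same intensities and mark distributions as under $P$, and type $a_{\rm obs}$ has intensity $\rho$.

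By formula (1) for $\widetilde P$, the first stage thus has likelihood $L_{t,\tau}(\mathrm d\mathcal H)\,w(\tau)$, with one further factor if it ends in an observed treatment. The second stage has likelihood $L_{\tau,T}(\mathrm d\mathcal H)$. By (2), the two $L$ factors multiply to $L_{t,T}(\mathrm d\mathcal H)$, wherever the cut falls. There are two cases.

1. The first stage ends in a target treatment, or reaches $T$ with no treatment. Then $\tau=\sigma$, and the contribution is $L_{t,T}(\mathrm d\mathcal H)\,w(\sigma)$.
2. The first stage ends in an observed treatment, at some time $s\in(t,\sigma)$. Its mark is discarded and integrates to one, so the further factor is $\rho(s)\,\mathrm ds$. The contribution is $L_{t,T}(\mathrm d\mathcal H)\,w(s)\rho(s)\,\mathrm ds$.

In the second case, $s$ can lie in any of the gaps into which the events of $\mathcal H$ divide $(t,\sigma)$. The deleted treatment appears in no later intensity or mark distribution, so Tonelli's theorem lets us integrate over $s$ with $\mathcal H$ fixed. Adding the two cases,

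$$
\Pr(\mathcal G\in\mathrm d\mathcal H)=\Big[w(\sigma)+\int_t^\sigma\rho(s)\,w(s)\,\mathrm ds\Big]\,L_{t,T}(\mathrm d\mathcal H). \tag{5}
$$

By admissibility, $\rho$ is integrable for $L_{t,T}$-almost every $\mathcal H$. Then $w$ is absolutely continuous, with $w'=-\rho w$ almost everywhere, so the bracket equals $w(t)=1$. Since $L_{t,T}=P(\cdot\mid\mathcal H_t)$ has mass one, this determines the entire law of $\mathcal G$. ∎

*Proof of Theorem 1.* By Lemma 1, $Y(\mathcal G)$ is integrable and its mean is the left side of (4). By (3) and the construction of $\mathcal G$, its mean given the cut history is $\mathbb E_P[Y\mid\mathcal H'_\tau]$. Averaging over the cut history shows that its mean is also the right side of (4). ∎

**Remark (every history, without overlap).** Suppose the processes are specified so that they produce finite trajectories from every starting history. Then (4) holds at every $\mathcal H_t$ from which $Y$ is integrable, even if overlap fails. Indeed, the derivation of (5) did not use integrability of $\rho$. The bracket is always at most one, by Fatou's lemma applied to the brackets for the truncations $\rho\wedge n$. Both $\Pr(\mathcal G\in\cdot)$ and $L_{t,T}$ now have mass one, so the bracket equals one almost everywhere.

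### A.3 Discrete Time Version

In the discrete setting of [10, Appendix B.3], step $k$ first draws $(x_k,y_k)$. It then draws $a_k$ from $\pi$ and $a_{{\rm obs},k}$ from $\pi_{\rm obs}$, independently given the past and $(x_k,y_k)$.

Fix $1\le d\le T-t$. Let $\tau$ be the first $k>t$ with $a_k\ne a_{{\rm obs},k}$, or $t+d$ if there is none by then. Form $\mathcal G$ as before, by keeping the target treatments up to $\tau$ and continuing under $P$. Along a trajectory $\mathcal H$, put

$$
w_k=\prod_{j=t+1}^k\pi_{\rm obs}(\{a_j\}\mid\mathcal H_{j-1},x_j,y_j),\qquad w_t=1.
$$

The draws that are kept contribute $P(\mathrm d\mathcal H\mid\mathcal H_t)$, wherever the cut falls. The observed treatments contribute $w_{k-1}-w_k$ if they first disagree at step $k$, and $w_{t+d}$ if they agree through step $t+d$. Hence

$$
\Pr(\mathcal G\in\mathrm d\mathcal H)=\Big[w_{t+d}+\sum_{k=t+1}^{t+d}(w_{k-1}-w_k)\Big]P(\mathrm d\mathcal H\mid\mathcal H_t)=P(\mathrm d\mathcal H\mid\mathcal H_t).
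$$

Taking the mean of $Y(\mathcal G)$ gives the discrete identity of [10] for every $d$. The choice $d=T-t$ gives (4). ∎
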